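# Communication Lower Bounds for Parallel Matrix Completion on Grassmann Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel algorithms for optimization on manifolds exchange points and tangent vectors, so their messages are about as long as the dimension of the manifold. A leading application is rank-$r$ matrix completion with $M$ movies and with the users divided among machines. Its parameter space is a Grassmannian of dimension $r(M-r)$. We show that the cost of a global solution is governed by the much larger dimension of the Plücker embedding. For fixed $r\ge2$ the cost is $M^r$ bits up to a logarithmic factor, for arbitrary interactive randomized protocols and noiseless data. The lower bound persists when the output may have rank $2r-2$, although two machines reach rank $2r$ with $O(M\log M)$ bits. It also holds for i.i.d. users, where it is nearly linear in the sample size.

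## 1 Introduction

Many statistical parameters, such as subspaces, shapes and covariance matrices, lie on manifolds. When the data are stored on several machines, one hopes to estimate such a parameter with an amount of communication that depends on the dimension of the manifold and hardly at all on the sample size.

Saparbayeva, Zhang and Lin [1] proposed an algorithm of this kind for general losses on manifolds. They applied it to matrix completion on the Netflix data, with rank $r=10$ and the users split across processors. Their guarantee is local: it assumes an initial estimator near the true parameter.

We ask whether a better initialization, more rounds, or a different algorithm could give a global guarantee at a comparable cost. Matrix completion is computationally hard, but this does not answer the question, because we allow unlimited local computation. We prove the following for fixed $r\ge 2$.

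1. Finding a rank-$r$ solution takes $\Omega(M^r)$ bits, and $O(M^r\log M)$ bits suffice for any fixed number of machines.
2. The same bounds hold if the output may have any rank up to $2r-2$. For two machines the cost falls to $O(M\log M)$ at rank $2r$.
3. The lower bound holds for i.i.d. users, even when each machine has a $1/\log M$ fraction of a sample that suffices centrally.
4. It holds for every approximation factor of the regularized loss in [1], if the regularization is small enough.

The second item is the main result. For two machines it determines the exponent of $M$ at every fixed output rank except $2r-1$, which we leave open.

Section 2 reviews earlier work. Section 3 defines the model and gives an algorithm, and Section 4 states the bounds. Section 5 presents an explicit hard instance and treats the regularized loss. Section 6 concludes, and the remaining proofs follow the references.

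## 2 Related work

Suppose that $N=mn$ observations are divided among $m$ machines. Write $\mathcal L_j$ for the average loss on machine $j$, $\mathcal L_N$ for the overall average, and $\mathcal L^*$ for the expected loss. Let $\hat\theta$ and $\theta^*$ minimize $\mathcal L_N$ and $\mathcal L^*$. The algorithm of [1] extends that of Jordan, Lee and Yang [2]. It replaces the current point $\bar\theta$ by a minimizer of
$$\mathcal L_j(\theta)-\big\langle\nabla\mathcal L_j(\bar\theta)-\nabla\mathcal L_N(\bar\theta),\ \mathcal R_{\bar\theta}^{-1}\theta\big\rangle,$$
where $\mathcal R$ is a retraction. Theorem 2 of [1] bounds the new distance to $\hat\theta$ in terms of the old one, for smooth losses and $\bar\theta$ near $\theta^*$. Our results concern global solutions and do not contradict it.

Parallel methods for matrix completion have global guarantees when the matrix is incoherent and its entries are sampled at random [3, 4]. We make neither assumption. Computational hardness goes back to Peeters [5], and versions that permit extra rank appear in [6, 7]. Those reductions encode graphs as square matrices with $O(M^2)$ bits in total, so they cannot give bounds of our size.

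Arjevani and Shamir [8] prove communication lower bounds for convex problems. The closest result on low-rank problems that we know is by Woodruff and Yasuda [9], on weighted low-rank approximation. There one party holds the data and the other must output the whole completed matrix, and the lower bound measures the length of that output. Our output is only a subspace, and $O(M\log M)$ bits suffice to name a solution. We know of no earlier lower bound for this task that is superquadratic in $M$.

We borrow three ideas. Kane, Livni, Moran and Yehudayoff [10] relate distributed proper learning to Helly numbers and set disjointness, and the lower bound in Theorem 1 follows their template. Keeping a linear basis of constraint polynomials, as in Algorithm 1, is a kernelization technique of Jansen and Pieterse [11], used with determinants by Haviv and Rabinovich [12]. Theorem 3 uses a hide-and-seek argument in the manner of [13, 14], which we prove in full.

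Besides textbook facts, we use two published results.

**Fact A** [15, 16]. *Two parties holding subsets $\mathcal A,\mathcal B$ of a $K$-element set need $\Omega(K)$ bits to decide, with probability $2/3$, whether the subsets intersect. This holds under the promise $|\mathcal A\cap\mathcal B|\le1$.*

**Fact B** [17]. *For $H$ real polynomials of degree at most $d$ in $D$ variables, there are at most $\binom{Hd+D}{D}$ possibilities for the set of those that vanish at a point.*

## 3 Parallel matrix completion on the Grassmannian

A *user* is a set $S\subseteq[M]$ of movies with a vector of ratings $x\in\mathbb R^S$. Ratings are integers of absolute value at most $M$. The loss used in [1], which comes from [18], is
$$\mathcal L(V,x)=\tfrac12\min_{v\in V}\Big(\|v_S-x\|^2+\lambda^2\|v_{[M]\setminus S}\|^2\Big)$$
for a subspace $V\subseteq\mathbb R^M$. We take $\lambda=0$ except in Section 5.2. We say that $V$ *fits* the user if $v_S=x$ for some $v\in V$. The distance between subspaces is the operator norm of the difference of their orthogonal projections.

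A basis of $V$ assigns to each movie $i$ a row vector $\phi(i)\in\mathbb R^{\dim V}$. Then $V$ fits a user exactly when some $w$ satisfies $\langle\phi(i),w\rangle=x_i$ for all $i\in S$, in which case we also say that $w$ fits the user. Conversely, any assignment of vectors in $\mathbb R^r$ to the movies defines a subspace of dimension at most $r$.

In a *protocol*, the machines share random coins and write bits on a common board. The board and the coins determine who writes next and what the output is. The *cost* is the maximum number of bits written. There is no limit on rounds or computation.

Suppose that some subspace of dimension at most $r$ is promised to fit all users. Let $\mathsf C_m(M,r,R)$ be the least cost of finding, with probability $2/3$, a subspace of dimension at most $R$ that fits them all.

We repeatedly use the following linear form of Helly's theorem.

**(H)** *A system of linear equations on an affine space of dimension $D$ is solvable if every subsystem of at most $D+1$ equations is solvable.*

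A *fragment* is a restriction of a user to at most $r+1$ movies. By (H), a subspace of dimension at most $r$ fits a user if it fits all its fragments. Below, $U$ is an $M\times r$ matrix of variables and $U_T$ consists of its rows indexed by $T$.

> **Algorithm 1**
>
> For $j=1,\dots,m$, machine $j$ goes through its fragments $(T,x)$:
>
> - If $|T|\le r$, it posts the fragment unless $x$ is in the span of the posted fragments with the same $T$.
> - If $|T|=r+1$, it posts the fragment unless the polynomial $\det[U_T,x]$ is in the span of the corresponding polynomials of posted fragments.
>
> Return a subspace of dimension at most $r$ that fits all posted fragments.

## 4 Communication bounds

The first theorem treats exact rank, uniformly in $r$.

**Theorem 1.** *There are absolute constants $C_1,C_2>0$ such that, for $r\ge2$, $M\ge20r$ and $m\ge2$,*
$$C_1\Big(\frac M{3r}\Big)^r\le \mathsf C_m(M,r,r)\le C_2\,r^2\Big(\frac{eM}r\Big)^r\log M+m .$$
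*The lower bound holds even if the solution is unique and the output only has to be within distance $1/(12\sqrt M)$ of it.*

Taking $r$ proportional to $M$ shows that no polynomial in the dimension of the Grassmannian bounds the cost. In the next two theorems $r\ge2$ is fixed, $M$ is large, and constants may depend on $r$.

**Theorem 2.** *Let $m\ge2$.*

*(a) If $r\le R\le2r-2$, then*
$$\Omega(M^r)\le\mathsf C_m(M,r,R)\le O(M^r\log M)+m.$$
*The lower bound holds for users with $O(1)$ ratings, each of size $O(1)$.*

*(b) If $R\ge mr$, then $M-R-1\le\mathsf C_m(M,r,R)\le O(mM\log M)$.*

The protocol in (b) adds up the local solutions. For two machines, saving two dimensions over this sum therefore costs as much as solving the problem at rank $r$, up to a logarithm.

Part (a) needs a different construction from Theorem 1, whose instance becomes trivial with one extra dimension. The main observation is that prescribing ratings on $r$ independent movies leaves at most $r-2$ degrees of freedom. By (H), a long list of further ratings can then be enforced $r-1$ at a time. If those $r$ movies coincide, the same short lists can all be fitted in rank $r$. This gives constraints that can be switched on and off, and that the extra dimensions cannot evade.

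**Theorem 3.** *There is a finite family of distributions on users, each having a subspace of dimension at most $r$ with $\mathcal L^*=0$, with the following properties.*

*(a) One machine with $O(M^r\log M)$ independent users can find such a subspace with probability at least $1-1/M$.*

*(b) Let each of $m\le2^M$ machines hold $n\le M^r$ independent users. Suppose that, for every distribution in the family, a protocol finds with probability $2/3$ a subspace $V$ with $\dim V\le2r-2$ and $\mathcal L^*(V)=0$. Then its cost is $\Omega(M^r)$.*

*For a second family, $\theta^*$ is unique, (a) is achieved by $\hat\theta$, and the bound in (b) holds for protocols that find a subspace within distance $1/(12\sqrt M)$ of $\theta^*$.*

With $n=M^r$ and $m$ a suitable multiple of $\log M$, the pooled sample solves the problem, yet every protocol needs $\Omega(N/\log N)$ bits.

## 5 Examples

### 5.1 An explicit instance at rank $r$

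Let $p$ be even with $r(2p+2)+1\le M$. The movies are $o,o_1,\dots,o_r$ and, for each $a\in[r]$, the movies $u_{a,1},\dots,u_{a,p}$ and $z_{a,0},\dots,z_{a,p}$. The *selector* $\mathrm{Sel}$ contains two kinds of users.

- For each $k\in[r]$, one user gives $\delta_{jk}$ to $o_j$, and gives $1$ to $o$ and to all $u_{a,i},z_{a,i}$ with $a\ne k$. It gives $2$ to $z_{k,0}$, $4$ to $z_{k,p}$, and $0$ to any leftover movies.
- For each $a\in[r]$ and $i\in[p]$, one user gives $0,1,2$ to $z_{a,i-1},u_{a,i},z_{a,i}$.

For $t\in[p]^r$, the user $\mathrm{Test}(t)$ gives $1$ to $o,u_{1,t_1},\dots,u_{r,t_r}$.

A subspace of dimension at most $r$ fits the first kind exactly when, in a suitable basis, the leftover movies have vector $0$ and
$$\phi(o_j)=e_j,\quad\phi(o)=\mathbf 1,\quad\phi(u_{a,i})=\mathbf 1+\alpha_{a,i}e_a,\quad\phi(z_{a,i})=\mathbf 1+\beta_{a,i}e_a,$$
with $\beta_{a,0}=1$ and $\beta_{a,p}=3$. Since $r\ge2$, it then fits the second kind exactly when
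$$2\alpha_{a,i}=\beta_{a,i-1}+\beta_{a,i},\qquad\beta_{a,i-1}\ne\beta_{a,i}.\tag{1}$$
For each $a$ some $\alpha_{a,i}$ is nonzero, since otherwise $\beta_{a,p}=1$.

The user $\mathrm{Test}(t)$ asks for $w$ with $\langle\mathbf 1,w\rangle=1$ and $\alpha_{a,t_a}w_a=0$ for all $a$. It is fitted exactly when some $\alpha_{a,t_a}$ is zero.

For $c\in[p]^r$, define $U^c$ by taking $\alpha_{a,c_a}=(-1)^{c_a}$, all other $\alpha_{a,i}=0$, and
$$\beta_{a,i}=(-1)^i\quad(i<c_a),\qquad\beta_{a,i}=3(-1)^i\quad(i\ge c_a).$$
Then $U^c$ fits $\mathrm{Sel}$ and every test except $\mathrm{Test}(c)$.

For $\mathcal A\subseteq[p]^r$, let $I(\mathcal A)$ consist of $\mathrm{Sel}$ and all $\mathrm{Test}(t)$ with $t\notin\mathcal A$. In a solution, every $t$ with $\prod_a\alpha_{a,t_a}\neq0$ lies in $\mathcal A$, and there is at least one such $t$. So $I(\emptyset)$ has no solution. The only solution of $I(\{c\})$ is $U^c$, because (1) determines the $\beta$'s from both ends.

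These solutions are separated. Suppose $c_a\ne c'_a$. Every vector in $U^{c'}$ has equal entries at $o$ and $u_{a,c_a}$. The $a$th basis vector of $U^c$ has norm at most $4\sqrt M$, and those two entries differ by $1$. Hence
$$\operatorname{dist}(U^c,U^{c'})\ge\frac1{4\sqrt{2M}}>\frac2{12\sqrt M}.\tag{2}$$

### 5.2 The Netflix setting and the regularized loss

For the parameters $M=17770$ and $r=10$ of [1], the Grassmannian has dimension $177600$. The instance above allows $p=886$, which encodes disjointness on more than $10^{29}$ elements. For every smaller $p$, the lower bound is still proportional to the number of users in the instance. This is a statement about worst-case data and not about the actual Netflix ratings.

The experiment in [1] uses $\lambda>0$, which makes the loss smooth.

**Corollary.** *Fix $r\ge2$. For every large $M$ and every $\kappa\ge1$ there is $\lambda_0>0$ with the following property. If $0<\lambda<\lambda_0$, two machines need $\Omega(M^r)$ bits to find, with probability $2/3$, a subspace $V$ with $\dim V\le2r-2$ and*
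$$\mathcal L_N(V)\le\kappa\min_{\dim U=r}\mathcal L_N(U).$$

*Proof.* The proof of Theorem 2(a) gives finitely many instances, each either solvable in dimension $r$ or unsolvable in dimension $2r-2$. Telling the two cases apart takes $\Omega(M^r)$ bits.

There is a $K$ such that every solvable instance has optimal total loss at most $K\lambda^2$. Suppose an unsolvable instance admitted total loss at most $2\kappa K\lambda^2$ along a sequence $\lambda\to0$. The completed matrices would be bounded and of rank at most $2r-2$, and a limit point would be an exact completion. So no such loss is possible below some $\lambda_0$. The machines then tell the cases apart by each reporting whether its own total loss at the output is at most $\kappa K\lambda^2$. ∎

## 6 Conclusion

For matrix completion, the dimension of the manifold measures the cost of a local step but not the cost of a global solution. No method that communicates at the scale of [1] can have a global guarantee without further assumptions on the data, even for i.i.d. users and with almost twice the true rank.

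We have not settled output rank $2r-1$, or the range $2r\le R<mr$ for three or more machines. A logarithmic factor separates our upper and lower bounds. The corollary also requires $\lambda$ to be small in terms of $M$, and makes no claim for a fixed value such as $0.1$.

## References

[1] B. Saparbayeva, M. M. Zhang, L. Lin. Communication efficient parallel algorithms for optimization on manifolds. NeurIPS 2018; arXiv:1810.11155.

[2] M. I. Jordan, J. D. Lee, Y. Yang. Communication-efficient distributed statistical inference. *J. Amer. Statist. Assoc.*, 2019.

[3] L. Mackey, A. Talwalkar, M. I. Jordan. Distributed matrix completion and robust factorization. *J. Mach. Learn. Res.*, 2015.

[4] A. A. Abbasi, N. Vaswani. Efficient federated low rank matrix completion. arXiv:2405.06569.

[5] R. Peeters. Orthogonal representations over finite fields and the chromatic number of graphs. *Combinatorica*, 1996.

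[6] M. Hardt, R. Meka, P. Raghavendra, B. Weitz. Computational limits for matrix completion. COLT 2014.

[7] D. Chawin, I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440.

[8] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS 2015.

[9] D. P. Woodruff, T. Yasuda. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431.

[10] D. M. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT 2019.

[11] B. M. P. Jansen, A. Pieterse. Optimal data reduction for graph coloring using low-degree polynomials. *Algorithmica*, 2019.

[12] I. Haviv, D. Rabinovich. Kernelization for orthogonality dimension. IPEC 2024.

[13] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS 2014.

[14] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC 2016.

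[15] B. Kalyanasundaram, G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM J. Discrete Math.*, 1992.

[16] A. A. Razborov. On the distributional complexity of disjointness. *Theoret. Comput. Sci.*, 1992.

[17] L. Rónyai, L. Babai, M. K. Ganapathy. On the number of zero-patterns of a sequence of polynomials. *J. Amer. Math. Soc.*, 2001.

[18] N. Boumal, P.-A. Absil. RTRMC: a Riemannian trust-region method for low-rank matrix completion. NeurIPS 2011.

## Proof to Theorem 1

**Upper bound.** Each polynomial $\det[U_T,x]$ is a linear combination of the $\binom Mr$ maximal minors of $U$, which are the Plücker coordinates. So Algorithm 1 posts at most
$$\binom Mr+r\sum_{j\le r}\binom Mj\le(r+1)\Big(\frac{eM}{r}\Big)^r$$
fragments. Each takes $O(r\log M)$ bits, and each machine uses one more bit to end its turn.

Let $V$ be the output, spanned by the columns of an $M\times r$ matrix $U$. By linearity, $V$ fits every fragment with at most $r$ movies, and $\det[U_T,x]=0$ for every fragment with $r+1$ movies. If $U_T$ has rank $r$, this puts $x$ in its column span. Otherwise that span has dimension at most $r-1$, and (H) reduces the fragment to those with at most $r$ movies. Thus $V$ fits all fragments, and hence all users.

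**Lower bound.** Take the largest admissible $p$ in Section 5.1. Since $M\ge20r$, we have $p\ge M/(3r)$. Given $\mathcal A,\mathcal B\subseteq[p]^r$ with $|\mathcal A\cap\mathcal B|\le1$, give $I(\mathcal A)$ and $I(\mathcal B)$ to the first two machines. The union is $I(\mathcal A\cap\mathcal B)$.

Run the protocol and let $U^c$ be a nearest such subspace to its output. The two machines announce whether $c$ lies in their sets. By (2), this finds the common element with probability $2/3$ if there is one. Fact A gives the bound. ∎

## Proof to Theorem 2

### Part (b)

Consider all minors of the matrices $[U_T,x]$, over all possible fragments $(T,x)$. These are $M^{O(r)}$ polynomials of degree at most $r$ in the $Mr$ entries of $U$. The set of those that vanish determines which fragments, and hence which users, the column span of $U$ fits. By Fact B there are $2^{O(M\log M)}$ such sets.

Fix one representative matrix for each set. Every machine names a representative that fits its own users, and the output is the sum of their column spans.

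For the lower bound, give one machine a single user that is uniform in $\{0,1\}^M$. A subspace of dimension $R$ contains at most $2^R$ such vectors. A protocol of cost $B$ therefore needs $2^{B+R}\ge\frac23\,2^M$.

### Part (a): the reduction

The upper bound follows from Theorem 1. From now on, $V$ denotes a subspace of dimension at most $2r-2$, and $\phi$ denotes its movie vectors.

A *partial tuple* is a map $t:A\to[p]$ with $A\subseteq[q]$. It *avoids* $c\in[p]^q$ if $t_a=c_a$ for at most $r-1$ indices $a\in A$.

**Lemma 1.** *Let $h=2r^3$ and fix $q\ge h$. There are $O(p)$ movies, a set $\mathrm{Sel}$ of users, and a set $\mathrm{Test}(t)$ of users for each partial tuple $t$ with at least $h$ indices, such that the following hold.*

*(i) For each $c\in[p]^q$, some subspace $U^c$ of dimension at most $r$ fits $\mathrm{Sel}$ and every $\mathrm{Test}(t)$ with $t$ avoiding $c$.*

*(ii) If $V$ fits $\mathrm{Sel}$, there is $t^V\in[p]^q$ such that $V$ fails to fit $\mathrm{Test}(t)$ whenever $t$ is a restriction of $t^V$ to at least $h$ indices.*

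*Every user has $O(1)$ integer ratings of size $O(1)$, and each user in $\mathrm{Test}(t)$ determines $t$.*

We first deduce the lower bound. By Ramsey's theorem, choose $q$ so that every two-coloring of the $r$-subsets of $[q]$ has a monochromatic set of size $h$. Choose a prime $p=\Theta(M)$ with $p\ge q$ for which Lemma 1 uses at most $M$ movies.

Identify $[p]$ with $\mathbb F_p$. The *codewords* are the $p^r$ tuples $(f(1),\dots,f(q))$, where $f$ is a polynomial of degree less than $r$. Values at any $r$ indices extend to exactly one codeword.

The two parties hold sets $\mathcal A,\mathcal B$ of codewords. Each takes $\mathrm{Sel}$, together with $\mathrm{Test}(t)$ for every $t$ with $h$ indices that avoids all codewords in its set. If $c\in\mathcal A\cap\mathcal B$, then $U^c$ fits all these users.

Now suppose that $\mathcal A\cap\mathcal B=\emptyset$ and that $V$ fits $\mathrm{Sel}$. Color an $r$-subset $J\subseteq[q]$ red if the codeword extending $t^V|_J$ lies in $\mathcal A$, and blue otherwise. Let $A$ be a monochromatic set of size $h$. If it is blue, $t^V|_A$ avoids every codeword in $\mathcal A$. If it is red, $t^V|_A$ avoids every codeword in $\mathcal B$. In either case one party holds $\mathrm{Test}(t^V|_A)$, which $V$ does not fit.

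The parties can thus decide disjointness by running the protocol and announcing whether its output fits their users. Fact A gives cost $\Omega(p^r)=\Omega(M^r)$. It remains to prove Lemma 1.

### Cells and combs

A *cell* is an ordered set of $r$ movies. It is *full* if its $r$ vectors under $\phi$ are affinely independent.

Let $X$ be a cell and let $x$ be a user that rates at least $r-1$ movies, none in $X$. Define $X*x$ to be the set of users obtained by keeping exactly $r-1$ ratings of $x$ and giving the rating $1$ to every movie of $X$.

**Lemma 2.** *If $X$ is full and $V$ fits $X*x$, then $V$ fits $x$.*

*Proof.* The affine space $F=\{v\in V:v=1\text{ on }X\}$ is nonempty. So the affinely independent vectors of $X$ lie on a hyperplane missing the origin, and they are linearly independent. Hence $\dim F=\dim V-r\le r-2$. Any $r-1$ of the equations $v_i=x_i$ are solvable in $F$. By (H), they are all solvable together. ∎

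We also use the following observation.

**(A)** *In a finite family of points of $\mathbb R^{2r-2}$, at most $2r-1$ lie outside the affine hull of the others.*

Indeed, such points are affinely independent.

A *comb* consists of $s=2r^2$ disjoint cells. Write $(b,j)$ for the $j$th movie of its $b$th cell. For $a\in[s]$ and $k\in[r-1]$, consider the user that gives $1$ to $(b,k)$ for all $b\ne a$, and $0$ to $(a,j)$ for all $j\ne k$. We call it a *probe of type $k$*. A probe never gives different ratings to two movies of one cell.

**Lemma 3.** *If $V$ fits all probes of a comb, then the comb has a full cell.*

*Proof.* Since $s>(r-1)(2r-1)$, (A) gives an $a$ such that, for every $k\le r-1$, the point $\phi(a,k)$ lies in the affine hull of $\{\phi(b,k):b\ne a\}$. A vector $w_k$ fitting the probe indexed by $a$ and $k$ then satisfies $\langle\phi(a,j),w_k\rangle=\delta_{jk}$ for all $j\in[r]$. Hence the differences $\phi(a,k)-\phi(a,r)$, for $k\le r-1$, are linearly independent. ∎

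### The tests

For $a\in[q]$ and $i\in[p]$, the *block* $(a,i)$ consists of $r-1$ cells $Z_{a,i,l}$, $l\in[r-1]$. It is *defective* if one of these cells is not full. In the subspace $U^c$, the $j$th movie of $Z_{a,i,l}$ receives the vector
$$\begin{cases}(a+l)^j\,e_j&\text{if }i\ne c_a,\\[2pt] \nu_{a,l}=\big((a+l)^1,\dots,(a+l)^r\big)&\text{if }i=c_a.\end{cases}\tag{3}$$

Given $t:A\to[p]$, write $(b,l,j)$ for the $j$th movie of $Z_{b,t_b,l}$. For each $l\in[r-1]$ and $k\in[r]$, the set $\mathrm{Test}(t)$ contains:

- **(T1)** the user that gives $(b+l)^k$ to $(b,l,k)$ for all $b\in A$;
- **(T2)** for each $a\in A$, the user that gives $(b+l)^k$ to $(b,l,k)$ for $b\in A\setminus\{a\}$, and $0$ to $(a,l,j)$ for $j\ne k$.

Each of these users rates a movie in every block $(b,t_b)$ and in no other block, so it determines $t$.

**Lemma 4.** *If $t$ avoids $c$, the vectors (3) fit $\mathrm{Test}(t)$. If $V$ fits $\mathrm{Test}(t)$, fewer than $h$ of the blocks $(a,t_a)$ are defective.*

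*Proof.* The vector $e_k$ fits (T1), and it fits (T2) when $t_a\ne c_a$.

When $t_a=c_a$, we look for $w=e_k+z$ with $z_k=0$. It suffices to have $\langle\nu_{a,l},z\rangle=-(a+l)^k$, and $\langle\nu_{b,l},z\rangle=0$ for the at most $r-2$ other indices $b\in A$ with $t_b=c_b$. These are at most $r-1$ equations in $r-1$ unknowns. They are independent, because a nonzero polynomial with at most $r-1$ monomials has at most $r-2$ positive roots. So $z$ exists.

For the second claim, fix $l$. By (A), all but at most $r(2r-1)$ indices $a\in A$ have the following property: for every $k\in[r]$, the point $\phi(a,l,k)$ lies in the affine hull of the points $\phi(b,l,k)$ with $b\in A\setminus\{a\}$.

Take such an $a$. Linear functionals fitting (T1) and (T2) agree on those points, so they agree at $\phi(a,l,k)$. The second functional is therefore nonzero on the $k$th movie of $Z_{a,t_a,l}$ and zero on its other movies. This holds for all $k$, so the cell is full. Summing over $l$, at most $(r-1)r(2r-1)<h$ blocks are defective. ∎

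### The selector

The set $\mathrm{Sel}$ is a union of $q$ selectors on disjoint sets of movies, one for each $a\in[q]$. Fix $a$ and write $Z_{i,l}=Z_{a,i,l}$. Introduce $2r-1$ *extra movies* and, at each level $i=0,\dots,p$, combs $C_{i,1},\dots,C_{i,r-1}$. The users are as follows.

- **(S1)** Include all probes of the combs at level $0$.
- **(S2)** At step $i\in[p]$, go through every $k\in[r-1]$, every probe $x$ of type $k$ of a comb at level $i$, every cell $X$ of $C_{i-1,k}$, and every $x'\in X*x$. For each choice, create a new comb $D$ and include:
  - the users $Y*x'$, for every cell $Y$ of $D$;
  - the users $Z_{i,l}*x''$, for every $l\in[r-1]$ and every probe $x''$ of $D$ of type $l$.
- **(S3)** Include $X*x$ for every cell $X$ of $C_{p,1}$ and each of the $2r-1$ users $x$ whose ratings of the extra movies form a standard unit vector.

The auxiliary users $x,x',x''$ in (S2) and (S3) are not themselves included. Each step adds $O(1)$ movies, so the total is $O(p)$.

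**Lemma 5.** *If $V$ fits this selector, then some block $(a,i)$ is defective.*

*Proof.* Suppose that all cells $Z_{i,l}$ are full. By Lemma 2, $V$ fits every probe of every comb $D$. By Lemma 3, each $D$ has a full cell $Y$. By Lemma 2 again, $V$ fits every auxiliary user $x'$ in (S2).

We show by induction that each comb $C_{i,k}$ has a full cell. At level $0$ this follows from (S1) and Lemma 3. Let $x$ be a probe of type $k$ at level $i\ge1$, and let $X$ be a full cell of $C_{i-1,k}$. Since $V$ fits all $x'\in X*x$, it fits $x$. Lemma 3 completes the step.

So $C_{p,1}$ has a full cell. By (S3) and Lemma 2, $V$ fits all $2r-1$ unit vectors on the extra movies. This contradicts $\dim V\le2r-2$. ∎

**Lemma 6.** *The vectors (3) extend to vectors in $\mathbb R^r$ for all movies of this selector so that all its users are fitted.*

*Proof.* Put $i_*=c_a$ and $\sigma_l=((a+l)^{-1},\dots,(a+l)^{-r})$. For $i\ne i_*$, the vector $\sigma_l$ gives the rating $1$ to every movie of $Z_{i,l}$. By Vandermonde's formula, $\sigma_1,\dots,\sigma_{r-1}$ are independent. Let $\Sigma$ be the hyperplane they span.

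We assign vectors to a comb in one of two ways.

- To *collapse* it, give all movies of each cell one common standard Gaussian vector, independently across cells.
- To *open* it with a basis $(\omega_1,\dots,\omega_{r-1};w)$ of $\mathbb R^r$, give movie $(b,j)$ the vector $y_j$ defined by $\langle y_j,\omega_k\rangle=\delta_{jk}$ and $\langle y_j,w\rangle=1$.

In an open comb, $y_1,\dots,y_r$ are independent, $\omega_k$ fits every probe of type $k$, and $w$ gives the rating $1$ to every movie.

Choose vectors $\omega_{i,k}\notin\Sigma$, for $-1\le i<i_*$ and $k\in[r-1]$, any $r$ of which are independent. For $0\le i<i_*$, open $C_{i,k}$ with
$$(\omega_{i-1,1},\dots,\omega_{i-1,r-1};\ \omega_{i,k}).$$
Collapse the combs at levels $i\ge i_*$ and the combs $D$ of step $i_*$. Give the extra movies independent standard Gaussian vectors. The vectors $\omega_{-1,k}$ fit (S1).

*Steps $i\ne i_*$.* We claim that each auxiliary user $x'$ is almost surely fitted by some $w\notin\Sigma$. If $i<i_*$, take $w=\omega_{i-1,k}$.

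If $i>i_*$, then $x'$ involves at most $r$ collapsed cells and is constant on each. It imposes at most $r$ equations with independent Gaussian coefficient vectors, and one right-hand side equals $1$. The solution of least norm exists almost surely, is nonzero, and has a rotation-invariant law. So it lies outside $\Sigma$ almost surely.

Now open the comb $D$ belonging to $x'$ with $(\sigma_1,\dots,\sigma_{r-1};w)$. Then $w$ fits each $Y*x'$, and $\sigma_l$ fits each $Z_{i,l}*x''$.

*Step $i_*$ and (S3).* Each user here rates one cell whose movies share a vector, and $r-1$ further movies. It thus involves at most $r$ distinct vectors, and it gives equal ratings to movies with equal vectors. The non-Gaussian vectors among them, if any, are either distinct vectors of one open cell or the single nonzero vector $\nu_{a,l}$. So the distinct vectors are almost surely linearly independent, and the user is fitted.

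There are finitely many users, so some outcome of the Gaussian vectors works for all of them. ∎

Lemmas 4 and 6 give part (i) of Lemma 1. For part (ii), use Lemma 5 to choose a defective block $(a,t^V_a)$ for each $a$, and apply Lemma 4. This proves Lemma 1 and Theorem 2. ∎

## Proof to Theorem 3

Use Lemma 1 with $q=h$ and $p=\Theta(M)$. For $c\in[p]^q$, let $E_c$ be the set of $t\in[p]^q$ that do not avoid $c$. Its density $\delta=|E_c|/p^q$ does not depend on $c$, and
$$\delta\le\binom qr p^{-r}=O(M^{-r}).$$
By symmetry, each fixed $t$ lies in $E_c$ for a fraction $\delta$ of the tuples $c$.

Define a distribution $\mathcal D_c$ as follows. With probability $1/2$, draw a uniform user from $\mathrm{Sel}$. Otherwise draw $t$ uniformly outside $E_c$, and then a uniform user from $\mathrm{Test}(t)$. By Lemma 1(i), $\mathcal L^*(U^c)=0$.

**Part (a).** Output $U^{c'}$ for any $c'$ avoided by all observed tuples. The true $c$ qualifies.

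If $c'\ne c$, choose $r$ indices that include one where $c$ and $c'$ differ. A tuple that equals $c'$ at these indices and differs from $c$ at all others lies in $E_{c'}\setminus E_c$. So each user rules out $c'$ with probability at least $\frac12p^{-r}(1-1/p)^q\ge\frac14p^{-r}$. The failure probability is at most $p^q\exp(-N/(4p^r))$, which is at most $1/M$ for some $N=O(M^r\log M)$.

**Part (b).** Consider a successful protocol of cost $B$. If $\mathcal L^*(V)=0$, then $V$ fits $\mathrm{Sel}$ and all $\mathrm{Test}(t)$ with $t\in[p]^q\setminus E_c$. Lemma 1(ii) then gives $t^V\in E_c$. So the protocol finds an element of $E_c$ with probability $2/3$.

We pass to independent counts. Under a law $P_0$, machine $j$ holds independent Poisson variables $W_{j,t}$ of mean $2M^rp^{-q}$, one for each $t\in[p]^q$. Let $G_{j,c}$ be the event that $W_{j,t}=0$ for all $t\in E_c$. Its probability $\gamma=\exp(-2M^r\delta)$ is bounded below by a positive constant. Let $P_c$ be $P_0$ conditioned on $\bigcap_jG_{j,c}$.

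Under $P_c$, machine $j$ can list each tuple $t$ with multiplicity $W_{j,t}$, in random order. This gives a Poisson number, of mean $2M^r(1-\delta)$, of independent uniform tuples outside $E_c$. Every machine has at least $n$ of them, except with probability $me^{-\Omega(M^r)}=o(1)$. The machines can therefore generate their samples from $\mathcal D_c$ and run the protocol.

Take $c$ uniform and fix all coins. We obtain a deterministic protocol on the counts, with transcript $\Pi$, whose output lies in $E_c$ with average probability at least $2/3-o(1)$ under $P_c$.

Each value of $\Pi$ corresponds to a product set of inputs, so under $P_0$ the machines remain independent given $\Pi$. Put $L_j=P_0(G_{j,c}\mid\Pi)/\gamma$. The likelihood ratio of $\Pi$ under $P_c$ and $P_0$ is then $\prod_jL_j$. Moreover, $\mathbb E_0L_j=1$ and $\mathbb E_0L_iL_j=1$ for $i\ne j$.

We have the pointwise inequality
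$$\Big(1-\prod_jL_j\Big)_+\le\Big|\sum_j(L_j-1)\Big|+4\sum_j(L_j-1)^2 .$$
It is immediate if some $L_j<1/2$. Otherwise it follows from $1-y\le-\ln y$ and from $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$. Since the $L_j-1$ are centered and uncorrelated, the total variation distance between the two laws of $\Pi$ is at most
$$\sqrt{\chi_c}+4\chi_c,\qquad\text{where }\ \chi_c=\sum_j\mathbb E_0(L_j-1)^2.\tag{4}$$

To bound $\chi_c$, order the pairs $(j,t)$. Let $I_{j,t}$ be the mutual information under $P_0$, in nats, between $W_{j,t}$ and $\Pi$ given all earlier counts. The chain rule gives $\sum_{j,t}I_{j,t}\le B$. Pinsker's inequality gives the first bound below, and the chain rule with the independence of the counts gives the second:
$$2\gamma^2\,\mathbb E_0(L_j-1)^2\le I\big((W_{j,t})_{t\in E_c};\Pi\big)\le\sum_{t\in E_c}I_{j,t}.$$
Summing over $j$ and averaging over $c$ shows that the average of $\chi_c$ is at most $\chi=\delta B/(2\gamma^2)$.

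Under $P_0$ the output is independent of $c$, so it lies in $E_c$ with probability $\delta$. By (4) and Jensen's inequality,
$$\tfrac23-o(1)\le\delta+\sqrt\chi+4\chi .$$
Thus $\chi=\Omega(1)$, and $B=\Omega(1/\delta)=\Omega(M^r)$.

**The second family.** Define $\mathcal D_c$ in the same way from the instance of Section 5.1, with $q=r$, $p=\Theta(M)$ and $E_c=\{c\}$. Its support is $I(\{c\})$, so $\theta^*=U^c$ is unique. The support has $O(M^r)$ users, each of probability $\Omega(M^{-r})$. With probability at least $1-1/M$, all of them appear in a sample of size $O(M^r\log M)$, and then $\hat\theta=\theta^*$.

By (2), an output within distance $1/(12\sqrt M)$ of $\theta^*$ identifies the element $c$ of $E_c$. The proof of part (b) then applies unchanged. ∎
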